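# From Genetic Drift to an Error Threshold: The Runtime of the Compact Genetic Algorithm on LeadingOnes

Claude

*Autonomous unpublished manuscript*

## Abstract

Parameter-less versions of the compact genetic algorithm (cGA) are built on the belief that the cGA fails badly below some population size and has a runtime proportional to the population size above it. For the LeadingOnes benchmark, the failure has only been seen in experiments, and the best proven runtime is $O(n^2\log^3 n)$.

We determine this runtime for essentially all population sizes $\mu$. There is an explicit constant $c^*\approx 0.766$ such that the runtime is exponential in $n$ for all $\mu\le(c^*-\varepsilon)n$. For $\mu\ge n/\ln n$ we also find the exact exponent. From $\mu=(c^*+\varepsilon)n$ on, the runtime is $\Theta(\mu n\log n)$. At a second transition, at $\mu=\Theta(n\log\log n)$, it drops to $\Theta(\mu n)$. Hence the best runtime of the cGA is $\Theta(n^2\log\log n)$, which is asymptotically worse than that of the univariate marginal distribution algorithm. This answers a question of Chwiałkowski, Doerr, and Krejca, and gives tight bounds for the smart-restart cGA.

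The exponential runtimes arise from the combination of genetic drift with the usual frequency margins $1/n$. With margins $\chi/n$, all sufficiently large logarithmic population sizes give a quadratic runtime if $\chi<\ln 2$ and an exponential one if $\chi>\ln 2$.

## 1 Introduction

An estimation-of-distribution algorithm (EDA) repeatedly samples from a probabilistic model and moves the model towards the better samples. In the compact genetic algorithm (cGA) [HLG99], the model consists of one sampling frequency per bit. It moves in steps of size $1/\mu$, where $\mu$ is the hypothetical population size. Small steps make the algorithm slow. Large steps let the frequencies wander without any signal from the fitness. This effect, genetic drift, was quantified for a single neutral bit in [DZ20b].

Doerr and Zheng [DZ20a, ZD23] turned this quantification into a restart scheme that finds a good population size automatically. Their premise is that the runtime is prohibitive below some threshold for $\mu$ and linear in $\mu$ above it. For the univariate marginal distribution algorithm (UMDA), results of this kind are known on a deceptive function [LN19, DK21b]. For the cGA, the first half of the premise rests mostly on experiments. On OneMax, the proven loss from genetic drift is polynomial [LSW21], and on Dynamic BinVal genetic drift can even help [FKLS24].

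The LeadingOnes benchmark is a particularly puzzling case. The UMDA with a suitable selection rate solves it in time $O(n^2)$ already with logarithmic population sizes, that is, under strong genetic drift [DLN19]. Yet in the experiments of [DZ20a], each halving of $\mu$ below the best value typically slowed the cGA down tenfold or more. Runtime guarantees for the cGA on LeadingOnes appeared only recently [CDK25, AW25]. They need $\mu=\Omega(n\log^2 n)$ and give $O(\mu n\log n)$, hence at best $O(n^2\log^3 n)$. Chwiałkowski, Doerr, and Krejca [CDK25] left open whether the cGA is really slower than the UMDA. Neither work covers smaller population sizes.

**Our contribution:** We show that the runtime of the cGA on LeadingOnes has three regimes (Theorem 7). Here $\Psi$ is an explicit increasing function, $c^*\approx0.766$ solves $\Psi(c^*)=1$, and $c_1,c_2$ are positive constants.

| Population size | Runtime with high probability |
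|---|---|
| $\mu\le (c^*-\varepsilon)n$ | $2^{\Omega(n)}$, and $2^{(1-\Psi(\mu/n)\pm o(1))n}$ if $\mu\ge n/\ln n$ |
| $(c^*+\varepsilon)n\le\mu\le c_1n\ln\ln n$ | $\Theta(\mu n\log n)$ |
| $c_2n\ln\ln n\le\mu\le 2^{n/3}$ | $\Theta(\mu n)$ |

So on one of the simplest unimodal problems, the runtime is exponential for $\mu=0.7n$ and $\Theta(n^2\log n)$ for $\mu=0.8n$. The best runtime over all population sizes is $\Theta(n^2\log\log n)$, which separates the cGA from the UMDA. The smart-restart cGA comes within a factor of $\Theta(\log\log n)$ of this value with any constant budget factor (Theorem 12).

The reason for the exponential regime is that the cGA cannot keep what it has learned. In each iteration, the fitness guides the step of at most one frequency. All other steps are random. At the upper margin $1-1/n$, random steps upwards are cut off and random steps downwards are not. For $\mu<c^*n$, the losses on the first $\Psi(\mu/n)n$ positions use up all of the selection, and the remaining bits have to be guessed.

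This explanation suggests a remedy, and we prove that it works (Theorem 8). With margins $\chi/n$, $\chi<\ln 2$, the expected runtime is $O(n^2)$ for all $K\ln n\le\mu\le n/\ln n$, where $K$ is a constant. For $\chi>\ln2$ it is exponential in this whole range.

Our proofs use two structural facts. First, conditional on the entire history of the positions to its left, each frequency is a one-dimensional walk in a fixed environment. Second, expectations of products over many frequencies satisfy an exact recursion.

Several ingredients come from earlier work. The distinction between biased and random-walk steps is taken from [SW19]. Treating the positions from left to right is standard for LeadingOnes [DK21a, CDK25, AW25]. The equilibrium of a single frequency is a discrete relative of Wright's distribution [Wri31]. Error thresholds are known for non-elitist evolutionary algorithms, where binary tournament selection also leads to the constant $\ln 2$ [Leh10]. Related negative results exist for iteration-best ant systems with large evaporation rates [NSW10] and, closest to our setting, for the UMDA on LeadingOnes with too weak selection [LN21]. In the cGA the selection is fixed, and the threshold lies in the population size. Margins below $1/n$ were used in [FKLS24] to simplify proofs.

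Section 2 fixes the notation. Section 3 develops the general tools, and Section 4 proves the runtime results. Section 5 treats the smart-restart cGA, and Section 6 concludes.

## 2 Preliminaries

We maximize $\mathrm{LO}(x)=\sum_{i=1}^n\prod_{j\le i}x_j$ over $\{0,1\}^n$. Throughout, $n$ is sufficiently large, and "with high probability" means with probability $1-o(1)$.

### 2.1 The Compact Genetic Algorithm

We use the cGA as stated in [DZ20a], with margin $m=\chi/n$ for a constant $\chi>0$. The standard choice is $\chi=1$.

**Algorithm 1 (cGA).** Set $p^0=(\frac12,\dots,\frac12)$. In iteration $t=0,1,\dots$, do the following.

1. Sample $X_1,X_2\in\{0,1\}^n$ with independent bits, bit $j$ being one with probability $p_j^t$.
2. If $\mathrm{LO}(X_1)<\mathrm{LO}(X_2)$, swap $X_1$ and $X_2$.
3. Set $p^{t+1}=p^t+(X_1-X_2)/\mu$ and restrict each entry to $[m,1-m]$.

The runtime $T$ is the number of fitness evaluations until the optimum is first sampled. We let the algorithm continue afterwards.

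We make the usual well-behaved frequency assumption [Doe21, CDK25] that $\mu(\frac12-m)$ is a positive integer. In particular, $\mu>2$. Let $\delta=1/\mu$ and $a=\mu/n$. The frequencies lie in $S=\{m,m+\delta,\dots,1-m\}$. We call $m$ the *bottom* and $1-m$ the *top*. We always write $q=1-p$, and we put
$$Z=\sum_{p\in S}\frac1{pq}=2\sum_{p\in S}\frac1p\le \frac2m+2\mu\ln\frac1m=O(n+\mu\log n).$$

### 2.2 The Threshold Function

For $a>0$ and $0\le r<1$, let
$$F_a(r)=\sum_{y=0}^\infty\frac{a}{a+y}\,r^y,\qquad \Psi(a)=\int_0^1\frac{F_a(r)}{1+r}\,dr.$$
Since $1\le F_a(r)\le1-a\ln(1-r)$, the function $\Psi$ is finite and continuous, and it tends to $\ln2$ as $a\to0$. It is strictly increasing. Moreover, $\Psi(\frac12)\approx0.916$ is Catalan's constant and $\Psi(1)=\frac{\pi^2}{12}+\frac{(\ln2)^2}2\approx1.063$. Hence there is a unique $c^*\in(\frac12,1)$ with $\Psi(c^*)=1$. Numerically, $c^*\approx0.766$.

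## 3 The Dynamics of the cGA on LeadingOnes

Unless stated otherwise, the results of this section hold for every initial vector $p^0\in S^n$. When we regard a single iteration, we omit the time index and mark the new values with a prime.

### 3.1 A Single Frequency

Let $p^\pm$ be $p\pm\delta$, restricted to $[m,1-m]$. A *step with bias* $\sigma\in[-1,1]$ moves from $p$ to $p^+$ with probability $(1+\sigma)pq$ and to $p^-$ with probability $(1-\sigma)pq$. Otherwise it stays at $p$. We call the first two cases *attempts*. The transition operator is
$$P_\sigma h(p)=h(p)+pq\big[(1+\sigma)(h(p^+)-h(p))+(1-\sigma)(h(p^-)-h(p))\big].$$

We say that iteration $t$ *reaches* position $j\in[1..n+1]$ if both samples start with $j-1$ ones. Let $A_j^t$ be the indicator of this event. Given the earlier iterations, it has probability
$$s_j^t=\prod_{i<j}(p_i^t)^2.$$
Since $\sqrt{s_j}\,q_j=\sqrt{s_j}-\sqrt{s_{j+1}}$, we have
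$$\sum_j s_jq_j\le\sum_j\sqrt{s_j}\,q_j\le1.\tag{1}$$

We generate each sampled bit by comparing the frequency with a fresh uniform random number. Let $\mathcal L_j$ be the $\sigma$-field generated by the numbers used at positions $1,\dots,j-1$ in all iterations.

**Lemma 1.**

(a) *Condition on the earlier iterations and on the first $j-1$ bits of both current samples. Then $p_1',\dots,p_{j-1}'$ are determined, and they equal $p_1,\dots,p_{j-1}$ if $A_j=1$. The frequency $p_j$ makes a step with bias $A_j$. Hence, given only the earlier iterations, it makes a step with bias $s_j$.*

(b) *All $A_j^t$ and all $p_i^t$ with $i<j$ are $\mathcal L_j$-measurable. Given $\mathcal L_j$, the sequence $(p_j^t)_t$ is a Markov chain whose step $t$ has bias $A_j^t$, and $\Pr[A_{j+1}^t=1\mid\mathcal L_j]=A_j^t\,E[(p_j^t)^2\mid\mathcal L_j]$.*

*Proof.* If $A_j=1$, the samples agree left of $j$. They differ at $j$ with probability $2p_jq_j$, and then the sample with the one wins.

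If $A_j=0$, consider the first position at which some sample has a zero. If the other sample has a one there, it wins. Otherwise there is a tie and $X_1$ wins. In both cases the winner is determined left of $j$, so the bits of the winner and the loser at $j$ are independent samples from $p_j$.

This proves (a). Part (b) follows by induction on $t$, since the random numbers used at position $j$ are independent of $\mathcal L_j$. ∎

**Lemma 2.**

(a) *If $h$ is nondecreasing, then $P_\sigma h(p)$ is nondecreasing in $p$ and in $\sigma$.*

(b) *Let $\varphi_u(p)$ be the expected position after $u$ unbiased steps from $p$. Then $\varphi_u$ is nondecreasing and $1$-Lipschitz, $\varphi_u(\frac12)=\frac12$, $\varphi_u(p)\ge\min\{p,\frac12\}$, and $|\varphi_u(p)-\frac12|\le\mu Z/u$.*

(c) *A walk whose biases may depend on the past, but are at least $\sigma>0$, reaches the top in expected time at most $Z/\sigma$.*

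(d) *Let $\sigma\in(0,1]$ and $r=\frac{1-\sigma}{1+\sigma}$. The stationary distribution $\pi_\sigma$ of $P_\sigma$ gives the state with $q=m+y\delta$ a weight proportional to $r^y/(pq)$. After $u$ steps from any state, the total variation distance to $\pi_\sigma$ is at most $m^{-2}\exp(-\sigma^2u/(\mu+4/m))$.*

*Proof.* (a) Monotonicity in $\sigma$ is clear. Let $v(p)=pq$ and $D(p)=h(p+\delta)-h(p)$, with $D=0$ where this is undefined. The corresponding difference of $P_\sigma h$ is
$$[1-(1+\sigma)v(p)-(1-\sigma)v(p+\delta)]D(p)+(1+\sigma)v(p+\delta)D(p+\delta)+(1-\sigma)v(p)D(p-\delta).$$
All coefficients are nonnegative, because $v\le\frac14$.

(b) For $\sigma=0$ these coefficients sum to one, so $\varphi_u$ is nondecreasing and $1$-Lipschitz. Symmetry gives $\varphi_u(\frac12)=\frac12$, and the lower bound follows.

Consider a state $d\le\mu/2$ steps away from $\frac12$. An attempt from it leads to $\frac12$ without a further attempt from the same state with probability $1/(2d)$. So in expectation at most $\mu$ attempts are made from each state before $\frac12$ is hit. Each takes an expected number of $1/(2pq)$ steps, so the expected hitting time is at most $\mu Z$. After the hit, the mean is $\frac12$. Markov's inequality gives the last claim.

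(c) By the gambler's ruin estimate, a walk at $p+\delta$ returns to $p$ before hitting the top with probability at most $r=\frac{1-\sigma}{1+\sigma}$. So each attempt from $p$ is the last one with probability at least $\frac{1+\sigma}2(1-r)=\sigma$. Sum over the states as in (b).

(d) The form of $\pi_\sigma$ follows from detailed balance. Let $\beta=2\delta/\sigma$, $x=p+\beta$, and $h(p)=\frac{q+\beta}{p+\beta}=\frac{1+2\beta}x-1\in[m,1/m]$. Below the top,
$$P_\sigma h-h\le(1+2\beta)\,pq\,\frac{\delta}{x}\cdot\frac{2\delta-2\sigma x}{x^2-\delta^2}\le-\frac{(1+2\beta)pq\,\delta\sigma}{x^2}\le-\frac{\delta\sigma\,pq}{pq+\beta}\,h\le-\frac{\sigma^2}{\mu+4/m}\,h.$$
Here we used $\sigma x\ge2\delta$, then $(p+\beta)(q+\beta)\le(1+2\beta)(pq+\beta)$, and then $pq\ge m/2$. So the claimed expression bounds the probability that a walk from the bottom has not hit the top after $u$ steps. By (a), the walks from all states can be coupled so that they stay ordered. They coincide once the lowest one has hit the top. ∎

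The next lemma will control how slowly a small frequency recovers. It matters that the biases are fixed in advance, which is what Lemma 1(b) provides.

**Lemma 3.** *Let $\bar p\in S$, $\bar p>m$. Consider a walk on $S\cap[m,\bar p]$, with moves out of this set suppressed, and with a fixed sequence of biases $A^t\in\{0,1\}$. Let $f_t(p)=pq\Pr[p^t=p]$.*

(a) *If $f_0$ is nondecreasing, then so is every $f_t$.*

(b) *If the walk starts below $\bar p$ and is killed upon reaching $\bar p$, then $\max_pf_t(p)$ is nonincreasing in $t$.*

*Proof.* The probability flow from $p$ to $p\pm\delta$ is $(1\pm A^t)f_t(p)$. Hence $f_{t+1}=P_{-A^t}f_t$, with the operator taken on $S\cap[m,\bar p]$, apart from two exceptions for $A^t=1$. At $p=m$, the value is smaller by $2pqf_t(m)$. At $p=\bar p$, it is larger by $2pqf_t(\bar p)$.

The proof of Lemma 2(a) also applies on this smaller set, which gives (a). In (b), the value at $\bar p$ is reset to zero, and every other value is at most an average of old values. ∎

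### 3.2 Products of Frequencies

Let $h_1,\dots,h_k:S\to(0,\infty)$. For one iteration from a fixed vector $p$, let
$$M_j=E\prod_{i\le j}h_i(p_i'),\qquad G_j=\prod_{i\le j}h_i(p_i),\qquad d_j=p_jq_j\big(h_j(p_j^+)-h_j(p_j^-)\big).$$
Note that $P_\sigma h_j(p_j)=P_0h_j(p_j)+\sigma d_j$. We condition on the first $j-1$ bits and use that the first $j-1$ frequencies do not move when $A_j=1$. This gives the exact recursion
$$M_j=P_0h_j(p_j)\,M_{j-1}+s_jd_jG_{j-1}.\tag{2}$$
Its first consequence is that the frequencies move almost independently, with an error that does not grow with $k$.

**Lemma 4.** *Let $\theta\le\frac12$. Assume that for each $j$, the values $h_j(p_j^-),h_j(p_j),h_j(p_j^+)$ are within a factor of $1+\theta$ of each other. Then*
$$E\prod_{j\le k}h_j(p_j')\le e^{4\theta^2}\prod_{j\le k}P_{s_j}h_j(p_j).$$

*Proof.* Scale $h_j$ so that $P_{s_j}h_j(p_j)=1$. Then the three values differ by at most $\theta$, so $|d_j|\le\theta q_j$ and $|h_j(p_j)-1|\le2\theta q_j$. Consequently,
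$$|G_{j-1}-1|\le\prod_{i<j}(1+2\theta q_i)-1\le s_j^{-\theta}-1\le2\theta s_j^{-1/2}.$$
Now (2) reads $M_j-1=(1-s_jd_j)(M_{j-1}-1)+s_jd_j(G_{j-1}-1)$. Thus
$$|M_j-1|\le(1+\theta s_jq_j)|M_{j-1}-1|+2\theta^2\sqrt{s_j}\,q_j.$$
By (1), $|M_k-1|\le2\theta^2e^\theta\le4\theta^2$. ∎

The second consequence is that positions which are rarely reached can only be guessed.

**Lemma 5.** *For all $0\le k\le\ell\le n$ and $u\ge0$,*
$$E\Big[\exp\Big(-\frac4\mu\sum_{t<u}s_{k+1}^t\Big)\prod_{k<j\le\ell}p_j^u\Big]\le\prod_{k<j\le\ell}\varphi_u(p_j^0).$$

*Proof.* Fix $v\ge0$ and regard one iteration. Let $h_j=1$ for $j\le k$ and $h_j=\varphi_v/\varphi_{v+1}(p_j)$ for $j>k$. Then $P_0h_j(p_j)=1$ for all $j$. For $j>k$, Lemma 2(b) gives $d_j\le4\delta q_j$ and $h_j(p_j)\le1+2\delta q_j\le1/p_j$. By (2),
$$M_\ell=1+\sum_{k<j\le\ell}s_jd_jG_{j-1}\le1+4\delta s_{k+1}\sum_{k<j\le\ell}q_j\prod_{k<i<j}p_i\le e^{4\delta s_{k+1}}.$$
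Hence $\exp(-4\delta\sum_{i<t}s_{k+1}^i)\prod_{k<j\le\ell}\varphi_{u-t}(p_j^t)$, $t=0,\dots,u$, is a supermartingale. ∎

**Corollary 6.** *Consider a run with the standard initialization.*

(a) *We have $E\prod_{j\le\ell}p_j^t\le2^{-\ell}e^{4t/\mu}$. In particular, with probability $1-e^{-\Omega(n)}$ the optimum is not sampled in the first $\min\{\mu n/30,2^{n/2}\}$ iterations.*

(b) *Let $k<n$, $W\in\mathbb N$, and $\varepsilon,\beta>0$. Assume that $\Pr[\sum_{t<W}s_{k+1}^t>\varepsilon\mu n]\le\beta$ for every initial vector. Then each sample of the run is optimal with probability at most $\beta+e^{4\varepsilon n}(\frac12+\mu Z/W)^{n-k}$.*

*Proof.* For (a), take $k=0$ in Lemma 5 and use a union bound over the iterations.

For (b), a sample of iteration $t$ is optimal with probability at most $E\prod_{j>k}p_j^t$. If $t\ge W$, apply Lemma 5 to the preceding $W$ iterations and use $\varphi_W\le\frac12+\mu Z/W$. If $t<W$, apply it from time $0$ and use $\varphi_t(\frac12)=\frac12$. ∎

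## 4 Theoretical Analysis

We now state our two main results. We have not optimized the constants $c_1=1/120$ and $c_2=6400$.

**Theorem 7.** *Let $\varepsilon>0$ be a constant. Consider the cGA with the standard margins $1/n$ on LeadingOnes. With high probability, its runtime $T$ satisfies the following.*

(a) *If $\mu\le(c^*-\varepsilon)n$, then $T\ge2^{\Omega(n)}$. If in addition $\mu\ge n/\ln n$, then $T=2^{(1-\Psi(\mu/n)\pm o(1))n}$.*

(b) *If $(c^*+\varepsilon)n\le\mu\le n\ln n$, then $T=O(\mu n\log n)$.*

(c) *If $n/2\le\mu\le c_1n\ln\ln n$, then $T=\Omega(\mu n\log n)$.*

(d) *If $\mu\ge c_2n\ln\ln n$, then $T\le2\lceil100\mu n\rceil$.*

(e) *For all $\mu$, we have $T=\Omega(\min\{\mu n,2^{n/2}\})$.*

*In particular, $T=\Omega(n^2\log\log n)$ for every $\mu$, and this order is attained for a suitable $\mu=\Theta(n\log\log n)$.*

**Theorem 8.** *Consider the cGA with margins $\chi/n$ on LeadingOnes, where $\chi>0$ is a constant.*

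(a) *If $\chi>\ln2$ and $\mu\le n/\ln n$, then $T\ge2^{\Omega(n)}$ with probability $1-e^{-\Omega(n)}$.*

(b) *If $\chi<\ln2$, then there is a constant $K$ such that $E[T]=O(n^2+\mu n\log n)$ for all $\mu\ge K\ln n$.*

Theorem 7(e) is Corollary 6(a). The last sentence of Theorem 7 follows from (a), (c), (d), and (e), since $c^*>\frac12$. We first prove Theorem 8, which also gives Theorem 7(a) for $\mu\le n/\ln n$.

### 4.1 Small Population Sizes and the Role of the Margins

Let $\Delta_j=\mu E[p_j'-p_j]$. By Lemma 1(a),
$$\Delta_j=2s_jp_jq_j-m(1-m)\big[(1+s_j)\mathbf 1\{q_j=m\}-(1-s_j)\mathbf 1\{p_j=m\}\big].\tag{3}$$
The gain from selection is $2s_jp_jq_j=s_j-s_{j+1}-s_jq_j^2$. The loss at the top is about $m(1+s_j)$. With the weights $w_j=(1-m)^{-j}$, gains and losses telescope:
$$\sum_{j\le k}w_j\big[s_j-s_{j+1}-m(1+s_j)\big]=\sum_{j\le k}\big[w_{j-1}(1+s_j)-w_j(1+s_{j+1})\big]=2-w_k(1+s_{k+1}).\tag{4}$$
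Since $w_n\to e^\chi$, this identity is the origin of the constant $\ln2$.

*Proof of Theorem 8(a).* Choose constants $\kappa\in(0,1)$ and $\gamma\in(0,\frac18]$ with $e^{\chi\kappa}=2+4\gamma$. Let $k=\lfloor\kappa n\rfloor$, so that $w_k=2+4\gamma\pm o(1)\le3$. Put
$$\lambda=\frac\gamma{288},\qquad h_j(p)=1-\lambda w_jq,\qquad\Pi=\prod_{j\le k}h_j(p_j).$$
We have $\frac{1+p}2\le h_j(p)\le1$. In particular, $s_{k+1}\le\Pi\le1$. From $4p\le(1+p)^2$ we get $2s_jp_jq_j/h_j(p_j)\le s_j-s_{j+1}$. So (3) yields
$$\frac{\Delta_j}{h_j(p_j)}\le s_j-s_{j+1}-m(1+s_j)+2m^2+4m\,\mathbf 1\{q_j>m\}.$$

Let $B$ be the number of $j\le k$ with $q_j>m$. Since $h_j$ is affine, $P_{s_j}h_j(p_j)=h_j(p_j)+\lambda w_j\Delta_j/\mu$. Lemma 4 applies with $\theta=12\lambda/\mu$, and $4\theta^2\le\gamma\lambda/\mu$. Together with (4), we obtain
$$E[\Pi']\le\Pi\exp\Big(\frac\lambda\mu(-2\gamma+12mB)\Big).$$
If $12mB\le\gamma$, this is at most $(1-c/\mu)\Pi$ with $c=\gamma\lambda/2$. Otherwise $\sum_{j\le k}q_j\ge B/\mu=\Omega(\log n)$. Then $\Pi\le\exp(-\lambda\sum_{j\le k}q_j)=o(1)$, while $E[\Pi']\le(1+O(1/\mu))\Pi$.

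So there is a $\zeta=o(1)$ such that $E[\Pi']\le(1-c/\mu)\Pi+\zeta/\mu$ in every state. Hence
$$E[1+\Pi']\le(1+\Pi)\exp\Big(\frac{\zeta-c\,s_{k+1}/2}\mu\Big).$$
Let $W=\lceil4\mu Z\rceil=O(\mu n)$. Iterating the last estimate gives, for every initial vector,
$$E\exp\Big(\frac c{2\mu}\sum_{t<W}s_{k+1}^t\Big)\le2e^{\zeta W/\mu}=e^{o(n)}.$$
By Markov's inequality and Corollary 6(b), each sample is optimal with probability at most
$$e^{-c\varepsilon n/2+o(n)}+e^{4\varepsilon n}(3/4)^{(1-\kappa)n}.$$
This is $e^{-\Omega(n)}$ for a small constant $\varepsilon$. A union bound over the samples completes the proof. ∎

*Proof of Theorem 8(b).* Let $\gamma=(2-e^\chi)/6$, so that $w_n\le2-5\gamma$. Let $D=\ln(1/\gamma)$ and $\sigma=e^{-8D-4}$.

Start from any vector. We maintain a number $k$ of *settled* positions. Initially $k=0$. Whenever $p_{k+1}$ is at the top, we increase $k$ by one. Let $V=\sum_{j\le k}w_j(q_j-m)$, and note that increasing $k$ does not change $V$. Call a state *good* if $V\le2D$ and $q_j\le\gamma$ for all $j\le k$. Let $\tau$ be the first time the state is not good. In a good state, $\sum_{j\le k}q_j\le2D+1$ and thus $s_{k+1}\ge\sigma$. We claim that
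$$\Pr[\tau\le t]=O(nt)\,e^{-\Omega(\mu)}.\tag{5}$$

Consider a good state and let $X=\mu(V'-V)$. If $V\ge D$, then $s_{k+1}\le\exp(-2\sum_{j\le k}q_j)\le e^{-V}\le\gamma$. In this case (1), (3), and (4) give
$$E[X]=-\sum_{j\le k}w_j\Delta_j\le w_k(1+s_{k+1})-2+2\sum_{j\le k}s_jq_j^2\le-\gamma.$$
In every good state, $|X|$ is at most twice the number of zeros sampled at settled positions. This number is a sum of independent indicators with mean at most $4D+2$. Hence $E[e^{|X|}]$ and $E[X^2e^{|X|}]$ are at most some constant $C\ge1$.

For $\theta=\gamma/C$ and $V\ge D$, we get $E[e^{\theta X}]\le1-\theta\gamma+\theta^2C=1$. So before $\tau$, the expected increase of $e^{\theta\mu V}$ in one iteration is at most $Ce^{\theta\mu D}$. Thus the probability that $\tau\le t$ and $V>2D$ at time $\tau$ is at most $(1+Ct)e^{-\theta\mu D}$.

Next let $r=\frac{1-\sigma}{1+\sigma}$. Before $\tau$, a settled position $j$ has bias at least $\sigma$. So $r^{-\mu(q_j-m)}$ starts at $1$ and does not increase in expectation, except by at most $1/r$ in a step from the top. Thus the probability that $\tau\le t$ and that $j$ is settled with $q_j>\gamma$ at time $\tau$ is at most $(1+t/r)r^{\mu(\gamma-m)}$. This proves (5).

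Before $\tau$, position $k+1$ has bias at least $\sigma$. By Lemma 2(c), the expected time until it is settled or $\tau$ occurs is at most $Z/\sigma$. In a good state with $k=n$, the optimum is sampled with probability at least $\sigma$. So the expected number of iterations until the optimum is sampled or $\tau$ occurs is at most $(nZ+1)/\sigma$.

Let $t=\lceil4(nZ+1)/\sigma\rceil$. For $K$ large enough, (5) is $o(1)$. By Markov's inequality, $t$ iterations find the optimum with probability at least $\frac12$. As this holds for every initial vector, $E[T]=O(nZ)$. ∎

### 4.2 The Threshold at $\mu=c^*n$

From now on, $m=1/n$. In this subsection, $1/\ln n\le a\le\ln n$.

For $\sigma\in(0,1]$ and $r=\frac{1-\sigma}{1+\sigma}$, define
$$\Lambda(\sigma)=\frac2{(1-r)F_a(r)}.$$
We shall see that a frequency in equilibrium under bias $\sigma$ contributes about $\Lambda(\sigma)/n$ to $-\ln s_j$ for all later positions $j$.

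The number $(1-r)F_a(r)$ is the mean of $a/(a+Y)$ for a geometric variable $Y$ with $\Pr[Y\ge y]=r^y$. So it decreases in $r$, and $\Lambda$ decreases in $\sigma$. Also, $2=\Lambda(1)\le\Lambda(\sigma)\le2/\sigma$. Substituting $r$ for $\sigma$ gives $\int_0^1\frac{d\sigma}{\sigma\Lambda(\sigma)}=\Psi(a)$.

We define the *profile* $g=g_a$ by $g(x)=1$ for $x\le0$, by $g(x)=0$ for $x\ge\Psi(a)$, and by $x=\int_{g(x)}^1\frac{d\sigma}{\sigma\Lambda(\sigma)}$ in between. It is nonincreasing and $2$-Lipschitz in $x$, and nondecreasing in $a$. It satisfies
$$-\ln g(x)=\int_0^x\Lambda(g(z))\,dz\qquad(0\le x<\Psi(a)).\tag{6}$$
We show that $s_j$ eventually stays close to $g(j/n)$. The following lemma transports a bound from left to right.

**Lemma 9.** *Let $\varepsilon>0$ be a constant, $k\le n$, $\sigma_0\ge(\ln n)^{-3}$, and $\sigma_1,\dots,\sigma_k\in[\sigma_0,1]$. Let*
$$L=\lceil10\sigma_0^{-2}(\mu+4n)\ln n\rceil,\qquad H=\frac1n\sum_{j\le k}\Lambda(\sigma_j).$$
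*For every initial vector, the following hold.*

(a) *The probability that $s_j^t\le\sigma_j$ for all $j\le k$ and $t<L$, but $s_{k+1}^L>e^{-H+\varepsilon}$, is at most $\exp(-n^{0.4})$.*

(b) *The probability that $s_j^t\ge\sigma_j$ for all $j\le k$ and $t<L$, but $s_{k+1}^L<e^{-H-\varepsilon}$, is $O(n^{-7})$.*

*Proof.* Let $z(p)=2\min\{q,n^{-0.9}\}$ and $\sigma\ge\sigma_0$. In the notation of Lemma 2(d), we have $q=(a+y)/\mu$. The states with $q>n^{-0.9}$ have $y\ge n^{0.1-o(1)}$. Since $r\le1-\sigma_0$, their total weight, and also their stationary probability, is at most $\exp(-n^{0.09})$. Every other state has weight $(1+O(n^{-0.9}))\,n\frac a{a+y}r^y$, and this weight times $z$ is $(1+O(n^{-0.9}))\,2r^y$. Hence the mean of $z$ under $\pi_\sigma$ is
$$(1\pm O(n^{-0.9}))\,\Lambda(\sigma)/n.\tag{7}$$
By Lemma 2(d), $L$ steps with bias $\sigma$ lead to within distance $n^{-8}$ of $\pi_\sigma$. Note that $L=n^{1+o(1)}$ and $H\le2\ln^3n$.

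(a) Let $\mathcal E$ be the event that $s_j^t\le\sigma_j$ for all $j\le k$ and $t<L$. Let $h=\exp(-\sqrt n\,z)$ and $h_{j,t}=P_{\sigma_j}^{L-t}h$. These functions are nondecreasing and take values in $[\exp(-2n^{-0.4}),1]$. So Lemma 4 applies with $\theta=3n^{-0.4}$. If $s_j^t\le\sigma_j$, then $P_{s_j^t}h_{j,t+1}\le h_{j,t}$. By backward induction on $t$,
$$E\Big[\mathbf 1_{\mathcal E}\prod_{j\le k}h(p_j^L)\Big]\le e^{4\theta^2L}\prod_{j\le k}P_{\sigma_j}^Lh(p_j^0)\le\exp\big(-\sqrt n\,H+n^{0.2+o(1)}\big).$$
The last step uses $h\le1-\sqrt n\,z+O(n^{-0.8})$ and (7). Since $s_{k+1}\le\exp(-\sum_{j\le k}z(p_j))$, Markov's inequality bounds the probability in question by $\exp(-\varepsilon\sqrt n+n^{0.2+o(1)})$.

(b) Let $\mathcal E$ now be the event with the reversed inequalities. The same argument applies to the nonincreasing function $h=\exp(\sqrt n\,z)$. It shows that $\mathcal E$ and $\sum_{j\le k}z(p_j^L)>H+\varepsilon/2$ occur together with probability at most $\exp(-n^{0.4})$.

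We also apply backward induction to a single position and the nonincreasing function $\mathbf 1\{q>n^{-0.9}\}$, which needs only Lemmas 1(a) and 2(a). This gives $\Pr[\mathcal E,\ q_j^L>n^{-0.9}]\le2n^{-8}$.

If $\mathcal E$ holds and none of these exceptions occurs, then $-\ln s_{k+1}^L\le\sum_{j\le k}z(p_j^L)+O(n^{-0.8})\le H+\varepsilon$. ∎

We first deduce that the cGA learns and keeps almost $\Psi(a)n$ bits.

**Lemma 10.** *Let $\varepsilon\in(0,0.02]$ be a constant and $k=\min\{n,\lfloor(\Psi(a)-3\varepsilon)n\rfloor\}$. There are a constant $\sigma_0>0$ and an $L=\Theta((\mu+n)\log n)$ with the following property. For every initial vector, with probability $1-O(n^{-3})$ we have $s_{k+1}^t\ge\sigma_0$ for all $t\in[nL..(n+1)L]$.*

*Proof.* For $j\le k+1$, let $\sigma_j=g(j/n+\varepsilon)$. Note that $\frac1{\sigma\Lambda(\sigma)}=\frac{F_a(r)}{1+\sigma}$. Choose $\sigma_0>0$ with $\int_0^{\sigma_0}F_1(\frac{1-\sigma}{1+\sigma})\,d\sigma\le\varepsilon$. For $a\le1$, we get $\sigma_j\ge g_a(\Psi(a)-\varepsilon)\ge\sigma_0$. For $a>1$, we get $\sigma_j\ge g_1(1.03)\ge g_1(\Psi(1)-\varepsilon)\ge\sigma_0$. Take $L$ from Lemma 9.

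We show by induction on $j\le k+1$ that $s_j^t\ge\sigma_j$ for all $t\in[(j-1)L..(n+1)L]$. This is trivial for $j=1$. Since $\Lambda\circ g$ is nondecreasing and at least $2$, equation (6) gives
$$\frac1n\sum_{i\le j}\Lambda(\sigma_i)\le\int_\varepsilon^{(j+1)/n+\varepsilon}\Lambda(g(z))\,dz\le-\ln\sigma_{j+1}-2\varepsilon.$$
For $t\ge jL$, apply Lemma 9(b) to the first $j$ positions and the $L$ iterations before $t$. The probability that the induction hypothesis holds but $s_{j+1}^t<\sigma_{j+1}$ is $O(n^{-7})$. There are $n^{3+o(1)}$ pairs $(j,t)$. ∎

*Proof of Theorem 7(b).* Here $\Psi(a)\ge1+\Omega(1)$. So Lemma 10, applied with a sufficiently small constant, has $k=n$ and $L=\Theta(\mu\log n)$. An iteration with $s_{n+1}\ge\sigma_0$ samples the optimum with probability at least $\sigma_0$. Hence the first $(n+1)L$ iterations fail with probability at most $O(n^{-3})+(1-\sigma_0)^L$. ∎

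*Proof of Theorem 7(a).* By Theorem 8(a), we may assume $a\ge1/\ln n$. We have $\Psi(a)\le1-\Omega(1)$. In this proof, $\varepsilon$ denotes an arbitrarily small positive constant.

*Upper bound.* Take $k$ and $\sigma_0$ from Lemma 10, let $W=n^3$, and start from any vector. Lemma 10, applied from time $W-nL$, shows that $s_{k+1}^W\ge\sigma_0$ with probability at least $\frac12$. By Lemmas 1(b) and 2, for each $j$,
$$E[p_j^W\mid\mathcal L_j]\ge\varphi_W(p_j^0)\ge\tfrac12-o(1).$$
Conditioning successively on $\mathcal L_n,\dots,\mathcal L_{k+1}$ gives $E\prod_jp_j^W\ge\frac12\sqrt{\sigma_0}\,(\frac12-o(1))^{n-k}$. As the initial vector is arbitrary, $E[T]\le2^{(1-\Psi(a)+3\varepsilon+o(1))n}$. Markov's inequality gives the upper bound.

*Lower bound.* Let $\eta=(\ln n)^{-3}$ and $\sigma_j=g(j/n-\varepsilon)$. Let $k$ be the largest integer with $\sigma_k\ge\eta$. Then $k\le(\Psi(a)+\varepsilon)n<n$ and $\sigma_k\le2\eta$. Take $L$ from Lemma 9 with $\sigma_0=\eta$. Let $d=\lceil n^{0.9}\rceil$ and $R=\lceil n/d\rceil L=n^{1.1+o(1)}$. We claim that for every initial vector,
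$$\Pr\big[s_{k+1}^t>2\eta\text{ for some }t\in[R..2R]\big]\le\exp(-n^{0.35}).\tag{8}$$

To prove this, we show by induction on $u\ge0$ that $s_i^t\le\sigma_i$ for all $i\le\min\{k,(u+1)d\}$ and $t\in[uL..2R]$. For $i\le\varepsilon n$ there is nothing to show, as $\sigma_i=1$. This covers $u=0$.

For $u\ge1$, let $j=ud<k$ and $H=\frac1n\sum_{i\le j}\Lambda(\sigma_i)$. If $j<i\le\min\{k,j+d\}$ and $i>\varepsilon n$, then (6) gives
$$2\varepsilon-\ln\sigma_i=\int_{-\varepsilon}^{i/n-\varepsilon}\Lambda(g(z))\,dz\le H+\frac dn\cdot\frac2\eta\le H+\varepsilon.$$
For $t\ge uL$, apply Lemma 9(a) to the first $j$ positions and the $L$ iterations before $t$. It yields $s_i^t\le s_{j+1}^t\le e^{-H+\varepsilon}\le\sigma_i$, apart from an exception of probability at most $\exp(-n^{0.4})$. A union bound over $u$ and $t$ proves (8), since $s_{k+1}\le s_k$.

Now let $W=\lceil\mu Z\ln n\rceil=O(\mu n\log^2n)$. Split the first $W$ iterations into intervals $I_0,I_1,\dots$ of length $R$. Call an interval *bad* if it contains a time with $s_{k+1}^t>2\eta$. By (8), for $i\ge1$ the interval $I_i$ is bad with probability at most $\exp(-n^{0.35})$, whatever happened before $I_{i-1}$.

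Let $B=\lceil n^{0.7}\rceil$. The probability that $B$ intervals with positive indices of equal parity are bad is at most $2W^B\exp(-n^{1.05})\le2^{-n}$. Outside this event,
$$\sum_{t<W}s_{k+1}^t\le2\eta W+(2B+1)R=o(\mu n).$$
By Corollary 6(b), each sample is optimal with probability at most
$$2^{-n}+e^{o(n)}\Big(\frac12+\frac1{\ln n}\Big)^{n-k}\le2^{-(1-\Psi(a)-\varepsilon-o(1))n}.$$
Hence $T\ge2^{(1-\Psi(a)-2\varepsilon)n}$ with probability $1-e^{-\Omega(n)}$. ∎

### 4.3 The Logarithmic Cost of Genetic Drift

Above the threshold, the cGA keeps what it has learned. However, a frequency may drift close to the bottom before it is first reached. It then stops $\Omega(\mu\log n)$ iterations from reaching the next position. This delay gives the later frequencies more time to drift.

Let $n/2\le\mu\le c_1n\ln\ln n$. Put $N_j(t)=\sum_{u<t}A_j^u$, $M=\lfloor\mu\ln n/60\rfloor$, and $\ell=\lfloor n/4\rfloor$.

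**Lemma 11.** *Let $t_0\in\mathbb N$ be such that $\rho=\exp(-2\mu^2/t_0)\ge1/\ln n$, and let $t_1=\lfloor\rho nM/100\rfloor$. For $j\le n+1-\ell$,*
$$\Pr[N_j(t_0)=0\text{ and }N_{j+\ell}(t_1)>0]\le\exp(-\sqrt n).$$

*Proof.* Fix $i\in[j..j+\ell-1]$, condition on $\mathcal L_i$, and assume $N_j(t_0)=0$. By Lemma 1(b), $p_i$ is a walk with fixed biases in $\{0,1\}$, and its first $t_0$ steps are unbiased.

*Step 1: With probability at least $\rho/3$, the walk drops to $n^{-1/4}$ or below by time $t_0$.* Let $z=\min\{p,q\}$. While $z>n^{-1/4}$, the margins play no role. So for $0<\lambda\le\sqrt n$,
$$E[e^{-\lambda z'}]\ge e^{-\lambda z}\big(1+2pq(\cosh(\lambda\delta)-1)\big)\ge e^{-\lambda z}\big(1+z\lambda^2\delta^2/2\big)\ge e^{-z(\lambda-\lambda^2\delta^2/4)}.$$
The numbers $\lambda_u=(n^{-1/2}+u\delta^2/4)^{-1}$ satisfy $\lambda_{u+1}\ge\lambda_u-\lambda_u^2\delta^2/4$. Hence $\exp(-\lambda_{t_0-t}z^t)$, stopped when $z\le n^{-1/4}$, is a submartingale with values in $[0,1]$. It starts at a value of at least $\rho$. If it is not stopped by time $t_0$, it ends below $\exp(-n^{1/4})$. So it is stopped with probability at least $\rho-\exp(-n^{1/4})$. By symmetry, half of this probability belongs to the lower side.

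*Step 2: Let $t<t_1$ be one of the first $M$ iterations that reach $i$. Then $t$ fails to reach $i+1$ with probability at least $\rho/6$.* Suppose that the drop from Step 1 happens at time $\tau\le t_0\le t$. At time $\tau$, start a second walk with the same biases. Let its initial distribution be proportional to $1/(pq)$ on $S\cap[n^{-1/4},n^{-1/8}]$. By Lemma 2(a), it stochastically dominates $p_i$ from then on.

Kill the second walk at the top. Its function $f$ from Lemma 3 is initially at most $f^*=9/(\mu\ln n)$, and by Lemma 3(b) it remains so. The quantity $E[(q-m)\mathbf 1\{\text{alive}\}]$ is initially at least $0.99$. An unbiased step reduces it by $\delta f(m)\le\delta f^*$. A step with bias one reduces it by $2\delta\sum_pf(p)\le2f^*$. Since $t_1\le\mu M$, at time $t$ it is still at least $0.99-3Mf^*\ge\frac12$.

Thus $E[1-(p_i^t)^2\mid\mathcal L_i]\ge E[q_i^t\mid\mathcal L_i]\ge\rho/6$, and Lemma 1(b) gives the claim.

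*Step 3: Drift over the positions.* Let $N=N_i(t_1)$. Among the first $\min\{N,M\}$ iterations that reach $i$, let $Y$ be the number that do not reach $i+1$. Then $Y\le M$, $N_{i+1}(t_1)\le N-Y$, and $E[Y\mid\mathcal L_i]\ge\frac\rho6\min\{N,M\}$. For $\Phi(N)=e^{N/M}-1$, we get
$$E[\Phi(N)-\Phi(N-Y)\mid\mathcal L_i]\ge e^{N/M}\,\frac{E[Y\mid\mathcal L_i]}{2M}\ge\frac\rho{12}\,e^{N/M}\min\Big\{\frac NM,1\Big\}\ge\frac\rho{12}\Phi(N).$$
Applying this to all $\ell$ positions gives
$$E[\mathbf 1\{N_j(t_0)=0\}\,\Phi(N_{j+\ell}(t_1))]\le\exp(t_1/M-\rho\ell/12)=\exp(-\Omega(n/\log n)).$$
The lemma follows from Markov's inequality, since $\Phi(1)\ge1/M$. ∎

*Proof of Theorem 7(c).* Let $t_0=\lceil\mu n/30\rceil$. By Corollary 6(a),
$$E[N_{\ell+1}(t_0)]\le t_02^{-\ell}e^{4t_0/\mu}=e^{-\Omega(n)}.$$
We apply Lemma 11 twice. The first application has $\rho\ge e^{-60a}\ge(\ln n)^{-1/2}$. It gives $N_{2\ell+1}(t_1)=0$ for some $t_1=\Omega(\mu n\sqrt{\log n})$, which is at least $\mu^2$. The second application starts from this $t_1$ and therefore has $\rho\ge e^{-2}$. It gives $N_{3\ell+1}(t_2)=0$ for some $t_2=\Omega(\mu n\log n)$. The total failure probability is $O(\exp(-\sqrt n))$.

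The event $N_{3\ell+1}(t_2)=0$ is $\mathcal L_{3\ell+1}$-measurable. On it, $E[p_j^t\mid\mathcal L_j]=\frac12$ for all $j>3\ell$ and $t<t_2$. By successive conditioning, the probability that this event holds and that one of the first $2t_2$ samples is optimal is at most $2t_2\cdot2^{-n/4}$. ∎

### 4.4 Large Population Sizes

For $\mu\ge c_2n\ln\ln n$, some frequencies may still drift to the bottom. We show that their total cost is negligible.

*Proof of Theorem 7(d).* Let $t_1=\lceil100\mu n\rceil$ and $B^t=\sum_{j\le n}s_j^t\mathbf 1\{p_j^t\le\frac18\}$.

*Step 1: $E\sum_{t<t_1}B^t=o(\mu n)$.* The expectation does not change if we replace $s_j^t$ by $A_j^t$. Fix $j$ and condition on $\mathcal L_j$. Let $\tilde p$ be the walk from $\frac12$ with the biases $A_j^t$ and with moves above $\frac12$ suppressed. By Lemma 2(a), $p_j^t$ stochastically dominates $\tilde p^t$.

By Lemma 3(a), $pq\Pr[\tilde p^t=p]$ is nondecreasing on $S\cap[m,\frac12]$. There are $\Omega(\mu)$ states in $(\frac18,\frac14]$, and $Z=O(\mu\log n)$. Hence
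$$\Pr[\tilde p^t\le\tfrac18]\le O(\log n)\cdot\Pr[\tfrac18<\tilde p^t\le\tfrac14].\tag{9}$$

Let $\lambda=\mu^2/(4t_1)\ge(16-o(1))\ln\ln n$ and $\psi(p)=\cosh(\lambda(\frac12-p))$. An unbiased step multiplies $E[\psi(\tilde p)]$ by at most $\cosh(\lambda\delta)$. A step with bias one never increases $\psi$. From a state in $(\frac18,\frac14]$, it decreases $\psi$ in expectation by at least
$$2pq\,\lambda\delta\sinh(\lambda(\tfrac14-\delta))=\Omega(\delta e^{\lambda/4}).$$
Since $\psi(\frac12)=1$ and $\psi\ge0$, the expected decreases up to time $t_1$ sum to at most $\cosh(\lambda\delta)^{t_1}\le e^{\lambda/8}$. Therefore
$$\sum_{t<t_1}A_j^t\Pr[\tfrac18<\tilde p^t\le\tfrac14]=O(\mu e^{-\lambda/8})=o(\mu/\log n).$$
Using (9) and summing over $j$ proves the claim.

*Step 2: A global potential.* Let $\xi(q)=q-m-m\ln(q/m)$ and $V=\sum_j\xi(q_j)$. Then $V\ge0$, and initially $V\le n/2$. We have $\xi'(q)=(q-m)/q\in[0,1]$ and $\xi''(q)\le1/q$. Since $\delta\le m/2$, a move from $q$ to $q\pm\delta$ increases $\xi$ by at most $\pm\delta\xi'(q)+\delta^2/q$. This bound is nonnegative for the two moves suppressed by the margins, so it is valid for them too. Consequently,
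$$\mu E[V'-V]\le-2\sum_js_jp_j(q_j-m)+\frac2a\le-\frac14\sum_js_j(q_j-m)+\frac B4+\frac2a.$$

The weights $w_j=(1-m)^{-j}$ satisfy $w_j^2\le8$. Hence
$$w_{j-1}^2s_j-w_j^2s_{j+1}=w_j^2s_j\big((1-m)^2-p_j^2\big)\le16s_j(q_j-m).$$
Summing over $j$ gives $16\sum_js_j(q_j-m)\ge1-8s_{n+1}$, and so
$$\mu E[V'-V]\le-\frac1{64}+\frac{s_{n+1}}8+\frac B4+\frac2a.\tag{10}$$

Since $|V'-V|\le n/\mu$, the martingale part of $V$ up to time $t_1$ has variance at most $t_1n^2/\mu^2=o(n^2)$. With high probability it is $o(n)$, and by Step 1 also $\sum_{t<t_1}B^t=o(\mu n)$. In this case, summing (10) gives
$$-\frac n2\le-\frac{100n}{64}+\frac1{8\mu}\sum_{t<t_1}s_{n+1}^t+o(n),$$
so $\sum_{t<t_1}s_{n+1}^t\ge\mu n$.

Iteration $t$ samples the optimum with probability at least $s_{n+1}^t$. Thus $\mathbf 1\{\text{no optimum before }t\}\exp(\sum_{u<t}s_{n+1}^u)$ is a supermartingale. So the probability that the sum reaches $\mu n$ without the optimum being sampled is at most $e^{-\mu n}$. ∎

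## 5 Consequences for the Smart-Restart cGA

The smart-restart cGA [DZ20a] has an update factor $U>1$ and a budget factor $b>0$. Its $i$-th run uses the population size $\mu_i=2U^{i-1}$, which we round up to the next well-behaved value. The run is aborted after $\lceil b\mu_i^2\rceil$ iterations.

The guarantee in [DZ20a] is conditional on the assumption that, from some population size on, the runtime is at most linear in $\mu$. Theorem 7(d) verifies this assumption for LeadingOnes from $c_2n\ln\ln n$ on. Our lower bounds show that the earlier runs fail, which gives a tight result.

**Theorem 12.** *Let $U>1$ be a constant and $1/n\le b=O(1)$. With high probability, the runtime of the smart-restart cGA on LeadingOnes is*
$$\Theta\big(n^2\max\{b(\log\log n)^2,\ 1/b\}\big).$$

*Proof.* Let $\mu^\circ=n\max\{\ln\ln n,1/b\}$, so that the claimed bound is $\Theta(b(\mu^\circ)^2)$.

The first run with $\mu\ge c_2\mu^\circ$ has a budget of at least $c_2\mu n$ iterations. It succeeds with high probability by Theorem 7(d). The budgets up to this run sum to $O(b(\mu^\circ)^2)$.

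Now consider the $O(\log n)$ runs with $\mu\le c_1\mu^\circ$.

- If $\mu\le n/2$, the budget is polynomial, and Theorem 7(a) applies.
- If $n/2<\mu\le c_1n\ln\ln n$, the budget is $o(\mu n\log n)$, and Theorem 7(c) applies.
- Otherwise $\mu\le c_1n/b$. Then the budget is less than $\mu n/30$, and Corollary 6(a) applies.

The proofs of these results bound the success probability of each run by $O(\exp(-\sqrt n))$. So with high probability all these runs fail. The last of them takes $\Omega(b(\mu^\circ)^2)$ iterations. ∎

The two budget factors proposed in [DZ20a], $b=\Theta(1)$ and $b=\Theta(1/\log n)$, thus give $\Theta(n^2(\log\log n)^2)$ and $\Theta(n^2\log n)$, respectively. This is consistent with the experiments there, in which the larger budget was typically the better one on LeadingOnes. The choice $b=\Theta(1/\log\log n)$ matches the best fixed population size.

## 6 Conclusion

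We proved that on LeadingOnes the cGA fails exponentially below the population size $c^*n$, and that its runtime is proportional to $\mu$ from $\Theta(n\log\log n)$ on. This confirms the premise of the smart-restart cGA on this benchmark and explains the difference between the cGA and the UMDA that was observed in [DZ20a]. The constant in the margins is also decisive here. For population sizes between $K\ln n$ and $n/\ln n$, replacing $1/n$ by $1/(2n)$ turns an exponential runtime into a quadratic one.

In two narrow ranges we have not determined the order of the runtime. One is the critical window $\mu=(c^*\pm o(1))n$. The other lies between $c_1n\ln\ln n$ and $c_2n\ln\ln n$, where our bounds differ by a factor of $O(\log n)$. Our proofs also use that no position influences the positions to its left. Posterior noise destroys this property, so locating the threshold for the noisy LeadingOnes problem of [DZ20a] will need further ideas.
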